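\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\lo}{\underline{c}}
\newcommand{\hi}{\overline{c}}

\title{EFX for Subadditive Chores near the Factor 2:\\ Separated Chore Costs and Two Types of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For indivisible chores with subadditive costs, envy-freeness up to any item (EFX) cannot be guaranteed within any factor below $2$ \cite{Chr26}. We give upper bounds that meet or approach this barrier. Our main result allows any number of agents with monotone subadditive costs, and restricts only the costs of \emph{single} chores. If each agent's distinct positive single-chore costs differ by a factor of at least $\rho>1$, then a $(2+\frac1{\rho-1})$-EFX allocation can be computed in polynomial time with value queries. The factor is $(3+\sqrt5)/2$ if each agent has at most two positive single-chore costs, and it is $2$ if she has at most one. In particular, $2$ is the optimal factor for binary XOS and binary subadditive costs.

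With no restriction on single chores, we prove that $2$-EFX allocations exist for any number of subadditive agents of two types. We also show that no factor below $4/3$ can be guaranteed for submodular costs. Whether every subadditive instance has a $2$-EFX allocation remains open.
\end{abstract}

\section{Introduction}

When indivisible chores are divided among agents, some envy is usually unavoidable. Envy-freeness up to any item (EFX) asks that an agent's envy disappear once any one chore is deleted from her bundle. Even this can be impossible, under general monotone costs \cite{CS24} and under additive costs \cite{HT26}. One therefore looks for the smallest $\alpha$ such that, after the deletion, the agent's cost is at most $\alpha$ times her cost for any other bundle.

The number $2$ appears on both sides of this question. Allocations that are $2$-EFX exist for any number of additive agents \cite{GM26} and for three subadditive agents \cite{AADM24}. Christoforidis \cite{Chr26} constructed a binary XOS instance in which no smaller factor is possible. This suggests that $2$ may be the right answer for all subadditive costs. However, the additive proof rests on market prices, and the three-agent result does not cover the many agents that the lower bound uses.

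In the lower-bound instance every single chore costs $1$. There, a $2$-EFX allocation is easy to find: give everyone one chore, and keep adding chores to an agent who holds her cheapest bundle. The difficulty begins when single chores have costs on several scales and agents disagree about those scales. The agent whose turn it is may then find all remaining chores very expensive. Such chores could be handed out as singletons, but another agent may find them very cheap and envy their holders by an unbounded factor.

We show that this conflict costs almost nothing when the scales are well separated, however many scales there are and however the agents disagree. We also resolve it with no loss at all when there are two types of agents.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm for any number of agents with monotone subadditive costs. Its guarantee depends only on the costs of single chores. It gives the factor $2+\frac{1}{\rho-1}$ when each agent's distinct positive single-chore costs differ by a factor of at least $\rho>1$. By \cite{Chr26}, this is optimal up to the term $\frac1{\rho-1}$. It gives $(3+\sqrt5)/2<2.62$ when each agent has at most two positive single-chore costs, with any ratio. It gives the optimal factor $2$ when she has at most one, which includes all subadditive costs with binary marginals.

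For two types of agents with arbitrary monotone subadditive costs, and any number of agents of each type, Theorem~\ref{thm:two} shows that a $2$-EFX allocation exists. This result is existential. Exact EFX can fail for two types even with additive costs \cite{HT26}.

Finally, Theorem~\ref{thm:sub} rules out every factor below $4/3$ for submodular costs, using many agents. Earlier lower bounds were $20/19$ \cite{Chr26} and, through an additive instance, slightly more than $11/10$ \cite{QFL26}.

These results fall short of settling the general question: we do not know whether $2$-EFX allocations exist in all subadditive instances.

\subsection{Related Work}

\paragraph{EFX for goods.}
Plaut and Roughgarden \cite{PR20} proved that EFX allocations exist for identical monotone valuations and that $1/2$-EFX allocations exist for subadditive valuations. Mahara \cite{Mah23} obtained exact EFX for two types of additive agents. Counterexamples for monotone, submodular and subadditive valuations appear in \cite{AMM26,MS26}.

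\paragraph{EFX for chores.}
For additive costs, the best factor went from $O(n^2)$ \cite{ZW24} to $4$ \cite{GMQ25} and then to $2$ \cite{GM26}. The factor $3+\varepsilon$ is achievable in polynomial time \cite{QFL26,Mur26}. Beyond additivity, $2$-EFX allocations are known for three subadditive agents \cite{AADM24} and for binary submodular costs \cite{TWYZ25}. Our main theorem contains the latter guarantee as a special case.

Several of our steps adapt known ideas. We rotate bundles along top-trading cycles as in \cite{BSV21}, and our last step is a chore swap in the sense of \cite{GMQ25,GM26}. The removal of Hall violators in Lemma~\ref{lem:clear} resembles the house allocation algorithm of \cite{GSV19}. Lemma~\ref{lem:identical} is a leximin argument in the style of \cite{PR20}. The submodular lower bound follows the pair expansion scheme of \cite{Chr26}, with a different cost function and random labels.

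\section{Preliminaries}

There is a set $N=[n]$ of agents and a set $M$ of $m$ chores. Agent $i$ has a monotone cost function $c_i:2^M\to\mathbb R_{\ge0}$ with $c_i(\emptyset)=0$. We write $c_i(e)$ for $c_i(\{e\})$, $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $x^+$ for $\max\{x,0\}$.

A cost function is \emph{subadditive} if $c(S\cup T)\le c(S)+c(T)$ for all $S,T$. It is \emph{submodular} if the marginal $c(S+e)-c(S)$ does not increase as $S\not\ni e$ grows, and \emph{XOS} if it is a maximum of nonnegative additive functions. Both classes are subadditive. A function is \emph{binary} if all its marginals lie in $\{0,1\}$. Agents have the same \emph{type} if they have the same cost function. Algorithms access costs through value queries.

An allocation is a partition $(X_1,\dots,X_n)$ of $M$. It is \emph{$\alpha$-EFX} if $c_i(X_i-e)\le\alpha c_i(X_j)$ for all $i,j$ and $e\in X_i$. Our upper bounds give a stronger property. Call an allocation \emph{$\alpha$-fair} if
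\[
c_i(X_i)\le\alpha\, c_i(X_j)\qquad\text{for all $i,j$ with }|X_i|\ge2 .
\]
Every $\alpha$-fair allocation is $\alpha$-EFX. We assume $m>n$, since otherwise nobody needs two chores.

\paragraph{Matchings and assignment duality.}
In a bipartite graph, $\Gamma(A)$ denotes the neighborhood of $A$. We use the following standard facts \cite{Sch03}. All the objects they mention can be found in polynomial time.
\begin{itemize}
\item (Hall, K\H onig, Ore.) A maximum matching misses exactly $\max_A(|A|-|\Gamma(A)|)$ vertices of one side, where $A$ ranges over the subsets of that side. Any set covered by a matching is covered by a maximum matching.
\item (Mendelsohn--Dulmage.) If one matching covers a set on the left and another covers a set on the right, then a single matching covers both sets.
\item (Egerv\'ary.) For an integer square matrix $(\lambda_{ih})$, the minimum weight of a perfect matching equals the maximum of $\sum_i a_i+\sum_h p_h$ over integers satisfying $a_i+p_h\le\lambda_{ih}$ for all $i,h$.
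\end{itemize}

\section{Main Existence Result}

A \emph{tiering} for agent $i$ is a partition of $M$ into nonempty tiers $1,\dots,k_i$, such that chores in lower tiers have strictly smaller single-chore cost. Let $\lambda_i(e)$ be the tier of $e$. Let $\lo_i(k)$ and $\hi_i(k)$ be the smallest and largest single-chore costs in tier $k$, and put $\lo_i(k)=\infty$ for $k>k_i$. Define $W_i(k)=\hi_i(1)+\dots+\hi_i(k)$, with $W_i(0)=0$. The tiering has \emph{spread at most $\beta$}, where $\beta\ge1$, if
\[
W_i(k)\le\beta\,\lo_i(k)\qquad\text{for all }k\le k_i .
\]
The tierings of different agents need not be related.

\begin{theorem}\label{thm:main}
Suppose that all costs are monotone and subadditive, and that we are given a tiering of spread at most $\beta$ for each agent. Then a $(1+\beta)$-fair, and hence $(1+\beta)$-EFX, allocation can be computed in polynomial time.
\end{theorem}

\begin{corollary}\label{cor:main}
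For monotone subadditive costs, an $\alpha$-EFX allocation can be computed in polynomial time with
\begin{enumerate}
\item[(a)] $\alpha=2+\frac1{\rho-1}$, if any two distinct positive single-chore costs of the same agent differ by a factor of at least $\rho>1$;
\item[(b)] $\alpha=(3+\sqrt5)/2$, if each agent has at most two positive single-chore costs;
\item[(c)] $\alpha=2$, if each agent has at most one positive single-chore cost.
\end{enumerate}
No factor below $2$ can be guaranteed in any of these classes. The optimal factor for binary XOS costs and for binary subadditive costs is exactly $2$.
\end{corollary}

\begin{proof}
Put the chores of cost zero, if any, in their own tier. Using one tier for each positive value gives spread at most $\rho/(\rho-1)$ in (a), and at most $1$ in (c). In (b), let $r>1$ be the ratio of an agent's two values. A common tier has spread at most $r$, and separate tiers have spread at most $1+1/r$. The smaller of these is at most $(1+\sqrt5)/2$.

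By \cite[Theorem~1]{Chr26}, there is a binary XOS instance with no $\alpha$-EFX allocation for any $\alpha<2$. Binary instances belong to all three classes.
\end{proof}

\paragraph{Proof overview.}
We start each bundle with one \emph{seed} chore and grow the bundles from a pool of unallocated chores. An agent either holds a lone seed, or holds a bundle consisting of a part that she will not envy and a few extra chores, at most one charged to each tier. These two parts account for the terms $1$ and $\beta$. The process ends when the whole pool can be charged to tiers in this way.

Until then, we want a group of agents who can trade bundles among themselves and each take a suitable chore from the pool. The main combinatorial tool finds such a group unless the seeds can be improved. Seeds are scored by the \emph{minimum} total tier of an assignment to the agents, and we try to \emph{maximize} this score. The score ignores the bundles, so after an improvement we can simply start again.

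\subsection{The main combinatorial tool}

For $Q\subseteq M$, let $\mu_i(Q)=\min_{e\in Q}\lambda_i(e)$, with $\mu_i(\emptyset)=\infty$. A \emph{seed set} is a set $H$ of $n$ chores. Its \emph{score} is
\[
V(H)=\min_{\pi}\sum_{i\in N}\lambda_i(\pi(i)),
\]
where $\pi$ ranges over the bijections from $N$ to $H$. Fix integers $a_i$ and \emph{prices} $p_h$ such that
\begin{equation}\label{eq:dual}
a_i+p_h\le\lambda_i(h)\quad(i\in N,\ h\in H),\qquad \sum_i a_i+\sum_hp_h=V(H),\qquad \min_hp_h=0 .
\end{equation}
The last condition is obtained by a shift. The inequalities are tight along an optimal $\pi$. Applying them to the agent assigned a seed of price zero gives $p_h<m$ for all $h$. Hence $-m<a_i\le\mu_i(H)$ for all $i$. Let $q_z$ be the number of seeds of price at most $z$, so that $q_{-1}=0$ and $q_0\ge1$.

Suppose each agent has a \emph{level} $\ell_i\in[k_i]$. Her \emph{slots} are the pairs $(i,k)$ with $1\le k\le\ell_i$. Slot $(i,k)$ accepts a chore $e$ if $\lambda_i(e)\le k$. A set of chores \emph{fits} if its chores can be placed in distinct slots that accept them.

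\begin{lemma}[Seed dichotomy]\label{lem:tool}
Suppose that $\ell_i\ge a_i$ for all $i$, and that $U\subseteq M\setminus H$ does not fit. In polynomial time one can find one of the following.
\begin{enumerate}
\item[(i)] A seed set $H'$ with $V(H')>V(H)$.
\item[(ii)] An integer $z\ge0$, a nonempty set $Q\subseteq U$, and a set $C$ of at least $q_z$ agents, such that
\begin{equation}\label{eq:group}
\ell_i\le a_i+z\quad\text{and}\quad\mu_i(Q)\le a_i+z+1\qquad(i\in C),
\end{equation}
and the agents of $C\cup\{i:\mu_i(Q)\le\ell_i\}$ can be matched to distinct chores of $Q$, each agent $i$ to a chore of tier $\mu_i(Q)$.
\end{enumerate}
\end{lemma}

We prove the lemma in Section~\ref{sec:seeds}. In case (ii) we would like to shrink the pool from $U$ to $Q$, but $U\setminus Q$ may be too large to hand out. The next lemma enlarges $Q$ until this is possible.

Fix a set $O$ of agents who can be matched to distinct chores of $U$, each $i\in O$ to a chore of tier at most $\ell_i$. For nonempty $Q\subseteq U$, put $b_i(Q)=\max\{\ell_i,\mu_i(Q)\}$. Say that $Q$ \emph{serves} $C$ if the agents of
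\[
C\cup\{i\in O:\mu_i(Q)\le\ell_i\}
\]
can be matched to distinct chores of $Q$, each $i$ to a chore of tier at most $b_i(Q)$. A set that serves $C$ also serves every subset of $C$.

\begin{lemma}[Clearing]\label{lem:clear}
Suppose that $Q$ serves $C$. In polynomial time one can find a set $Q'$ with $Q\subseteq Q'\subseteq U$ that serves $C$, and a distribution of $U\setminus Q'$ among $C\cup O$, such that:
\begin{enumerate}
\item[(a)] the chores given to agent $i$ lie in distinct tiers below $\mu_i(Q')$, and these tiers are at most $\ell_i$ if $i\notin C$;
\item[(b)] every $i\in O\setminus C$ with $\mu_i(Q')>\ell_i$ is given a chore.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $Q'=U$. At any time, let $O'=\{i\in O\setminus C:\mu_i(Q')\le\ell_i\}$, and join $i\in C\cup O'$ to $e\in Q'$ if $\lambda_i(e)\le b_i(Q')$. We maintain a matching that covers $O'$. One exists initially, by the choice of $O$.

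While some $j\in C$ is unmatched, search for an augmenting path from $j$, and augment if there is one. Otherwise, let $A$ be the set of agents reached from $j$ by alternating paths. The set $\Gamma(A)$ is matched onto $A-j$, and it is nonempty as long as $Q'$ is. Give each agent of $A-j$ her matched chore, and delete $\Gamma(A)$ from $Q'$.

After the deletion, $\mu_i(Q')$ exceeds the old value of $b_i(Q')$ for every $i\in A$. Thus the agents of $A\cap O'$ leave $O'$, each with a chore. The matching edges outside $A$ remain valid, so nobody else leaves $O'$. This proves (a) and (b).

It remains to show that no chore of $Q$ is deleted. Consider the first deletion for which $Z=\Gamma(A)\cap Q$ is nonempty, and let $A_Z$ be the set of neighbors of $Z$ in $A$. It contains the $|Z|$ agents matched to $Z$. It also contains the agent from which the search first entered $Z$, who is not one of them. So $|A_Z|>|Z|$.

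On the other hand, each $i\in A_Z$ has $\mu_i(Q)\le b_i(Q')$, and therefore $b_i(Q)\le b_i(Q')$. If $i\notin C$, then $b_i(Q')=\ell_i$ and so $\mu_i(Q)\le\ell_i$. Hence the matching which shows that $Q$ serves $C$ maps $A_Z$ injectively into $Z$, a contradiction.

Each step augments the matching or deletes a chore, so the procedure stops in polynomial time. When it does, $Q'$ serves $C$.
\end{proof}

\begin{proposition}\label{prop:run}
Under the assumptions of Theorem~\ref{thm:main}, given a seed set $H$, one can compute in polynomial time either a $(1+\beta)$-fair allocation or a seed set of larger score.
\end{proposition}

\begin{proof}
We maintain a partition of $M$ into \emph{bundles} $Y_1,\dots,Y_n$, \emph{side sets} $D_1,\dots,D_n$, and a \emph{pool} $U$. Each bundle contains exactly one seed. Bundles may change hands, but they never lose chores, and the pool only shrinks. Every agent is either \emph{waiting} or \emph{settled}. The agents in a set $O$ of settled agents are \emph{open}: they are still due a chore from the pool.

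Agent $i$ has a nondecreasing threshold $\theta_i$. Her level and her budget are
\[
\ell_i=\max\{k:\lo_i(k)\le\theta_i\},\qquad B_i=W_i\bigl(\min\{\ell_i,\mu_i(U)-1\}\bigr).
\]
Both are nondecreasing. A chore of cost at most $\theta_i$ has tier at most $\ell_i$. We keep three invariants.
\begin{enumerate}
\item[(I1)] For all $i,j$ and $g\in U$, we have $c_i(Y_j+g)\ge\theta_i$. If $j\notin O$, then $c_i(Y_j)\ge\theta_i$ for all $i$.
\item[(I2)] If $i$ is waiting, then $Y_i$ is a lone seed and $c_i(D_i)\le B_i$. If $i$ is settled, then $D_i=\emptyset$, $c_i(Y_i)\le\theta_i+B_i$, and the seed $h\in Y_i$ has $\lambda_i(h)\le\ell_i$.
\item[(I3)] The open agents can be matched to distinct chores of $U$, each $i$ to a chore of tier at most $\ell_i$.
\end{enumerate}
Initially everyone is waiting with one seed and an empty side set, $O=\emptyset$, and $\theta_i=\min_{h\in H}c_i(h)$. The invariants hold, and $\ell_i\ge\mu_i(H)\ge a_i$ from now on.

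We repeatedly use the following observation, in which primes denote values after an update.
\begin{quote}
$(\ast)$ If agent $i$ receives chores of $U$ that occupy distinct slots $(i,k)$ with $k\le\min\{\ell_i',\mu_i(U')-1\}$, then their costs sum to at most $B_i'-B_i$.
\end{quote}
Indeed, each such slot has $k\ge\mu_i(U)$, so $\hi_i(k)$ is counted in $B_i'$ and not in $B_i$. By subadditivity, receiving such chores preserves (I2).

The algorithm works in rounds. A round begins by replacing each $\theta_i$ with $\max\{\theta_i,\min_jc_i(Y_j)\}$, which preserves the invariants. It then tests whether $U$ fits.

\medskip
\textbf{If the pool fits, we finish.}
One matching between chores and slots covers $U$. By (I3), another covers the slots $(i,\ell_i)$ with $i\in O$. Take a matching that covers both. Add the chores in the slots of $i$ to $Y_i$ if she is settled, and to $D_i$ if she is waiting.

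Every open agent receives a chore, so by (I1) all bundles now cost at least $\theta_i$ to each agent $i$. Also, $W_i(\ell_i)\le\beta\lo_i(\ell_i)\le\beta\theta_i$. Write $t_i=\min_jc_i(Y_j)$. By $(\ast)$, settled agents satisfy $c_i(Y_i)\le(1+\beta)t_i$, and waiting agents satisfy $c_i(D_i)\le\beta t_i$.

While some waiting agent $i$ has $D_i\ne\emptyset$, let her take her cheapest bundle, move $D_i$ into it, and become settled. If that bundle belonged to some $j\ne i$, then $j$ takes the lone seed of $i$ and is waiting afterwards. No $t_k$ decreases, so both inequalities are preserved. Each swap empties a side set. In the end every waiting agent has exactly one chore, and the allocation is $(1+\beta)$-fair.

\medskip
\textbf{Otherwise, we find a group that can trade.}
Apply Lemma~\ref{lem:tool}. In case (i) we stop. In case (ii) we obtain $z$, $Q$ and $C$, and $Q$ serves $C$. For $i\in C$, define
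\[
\kappa_i=\lo_i(a_i+z+1),\qquad T_i(Q)=\min_{j\in N,\ g\in Q}c_i(Y_j+g).
\]
We have $\kappa_i>\theta_i$ by \eqref{eq:group}, and $T_i(Q)\ge\theta_i$ by (I1). Let $\mathcal B_Q(i)$ consist of all bundles $Y$ with
\[
c_i(Y)\le T_i(Q)\quad\text{and}\quad c_i(Y)<\kappa_i,
\]
together with $Y_i$ if $i$ is settled. It is nonempty, because the cheapest bundle of $i$ costs at most $\theta_i$. The seed of any bundle in $\mathcal B_Q(i)$ has tier at most $a_i+z$ for $i$, and hence price at most $z$ by \eqref{eq:dual}. Writing $\mathcal B_Q(C)=\bigcup_{i\in C}\mathcal B_Q(i)$, we get $|\mathcal B_Q(C)|\le q_z$, and so
\begin{equation}\label{eq:closed}
|\mathcal B_Q(C)|\le|C| .
\end{equation}

Replace $Q$ by the larger set from Lemma~\ref{lem:clear}, without yet distributing any chores. This preserves \eqref{eq:group} and \eqref{eq:closed}, since neither $\mu_i(Q)$ nor $T_i(Q)$ increases. Now try to match each $i\in C$ to a distinct bundle in $\mathcal B_Q(i)$.

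If this fails, some $A\subseteq C$ has $|\mathcal B_Q(A)|<|A|$, and necessarily $|A|\ge2$. Replace $C$ by $A$ minus one agent. The new set is nonempty and smaller, satisfies \eqref{eq:closed}, and is served by $Q$. Apply Lemma~\ref{lem:clear} again, and repeat. After at most $n$ repetitions the matching exists. By \eqref{eq:closed}, it uses every bundle of $\mathcal B_Q(C)$.

\medskip
\textbf{The group trades.}
With the final $C$ and $Q$, update the state as follows.
\begin{enumerate}
\item Each $i\in C$ takes her matched bundle, moves $D_i$ into it, and becomes settled. Her threshold becomes $\theta_i'=\min\{T_i(Q),\kappa_i\}$. Other thresholds are unchanged.
\item Agents outside $C$ who lost their bundles take the vacated bundles, and are waiting afterwards. The vacated bundles are lone seeds of waiting agents, because $\mathcal B_Q(C)$ contains the bundle of every settled member of $C$.
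\item Distribute $U\setminus Q$ as in the last application of Lemma~\ref{lem:clear}, into bundles for settled agents and into side sets for waiting agents. The pool becomes $Q$.
\item The new open agents are those of $C$, together with those $i\in O$ who are still settled and have $\mu_i(Q)\le\ell_i$.
\end{enumerate}

We check the invariants. For $i\in C$, both $T_i(Q)$ and $\kappa_i$ are at least $\lo_i(\mu_i(Q))$. Hence $\ell_i'\ge b_i(Q)$, and (I3) holds because $Q$ serves $C$.

For (I2), an agent $i\in C$ either is already settled and keeps her bundle, or takes a bundle of cost at most $\theta'_i$. In both cases, after step 1 her bundle costs at most $\theta_i'+B_i$ and its seed has tier at most $\ell_i'$. Step 2 leaves side sets unchanged. Step 3 is covered by Lemma~\ref{lem:clear}(a) and $(\ast)$.

The first part of (I1) follows from $\theta_i'\le T_i(Q)$ for $i\in C$. For the second part, let $j$ not be open after the update, and let $Y$ be her bundle before step 3. Then $Y\notin\mathcal B_Q(C)$, so $c_i(Y)\ge\theta_i'$ for every $i\in C$. Now let $i\notin C$. If the previous holder of $Y$ was not open, then $c_i(Y)\ge\theta_i$ already. Otherwise that holder was settled, so she is $j$ herself, and $\mu_j(Q)>\ell_j$. By Lemma~\ref{lem:clear}(b), a chore of $U$ was added to $Y$, which brings its cost to at least $\theta_i$.

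\medskip
\textbf{Every round makes progress.}
If the trade raised a level, shrank the pool, or emptied a nonempty side set, the round ends. Suppose it did none of these. Then $Q=U$, the collection of bundles is unchanged, and $\theta_i=T_i(U)<\kappa_i$ for every $i\in C$.

For each $i\in C$, choose a bundle $Z_i$ and a chore $g_i\in U$ with $c_i(Z_i+g_i)=\theta_i$. Then $Z_i\in\mathcal B_U(i)$, so $Z_i$ is held by a member of $C$. Let each $i\in C$ point to the holder of $Z_i$. This graph has a cycle, possibly a loop. Fix an agent $j$ on it.

If (I3) also holds for the pool $U-g_j$, give $Z_i$ to each agent $i$ on the cycle, and move $g_j$ into the new bundle of $j$. Each of these agents is open and now has cost at most her threshold. So the invariants hold.

Otherwise, in the graph of (I3), some $A\subseteq O$ has $|\Gamma(A)-g_j|<|A|$. Then $\Gamma(A)$ is exactly the set of chores matched to $A$ in (I3). Let each $i\in A$ add her matched chore to her bundle and leave $O$. Afterwards $\mu_i(U)>\ell_i$, so (I2) follows from $(\ast)$. Each agent who left $O$ received a chore, and the other open agents keep their matched chores. So (I1) and (I3) hold as well.

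In both cases the pool shrinks. Each chore leaves the pool at most once and leaves a side set at most once, and all levels are at most $m$. Hence there are at most $2m+nm+1$ rounds, each taking polynomial time.
\end{proof}

\subsection{Improving the seeds}\label{sec:seeds}

To prove Lemma~\ref{lem:tool}, we first give a condition under which the score can be raised.

\begin{lemma}[Seed exchange]\label{lem:exchange}
Let $z\ge0$ and $Q'\subseteq Q\subseteq M\setminus H$, with $|Q'|\le q_z$ and $|Q|\ge q_{z-1}$. Let $d_1,\dots,d_n$ be integers such that $\mu_i(Q')\ge d_i$ and $\mu_i(Q)\ge d_i-1$. If
\[
|Q'|+\sum_{y=0}^{z-1}q_y>\sum_i(a_i+z+1-d_i)^+,
\]
then a seed set of larger score can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $r=\max\{|Q'|,q_{z-1}\}$, and remove the $r$ seeds of lowest price. They include all seeds of price below $z$, and the others have price exactly $z$. So their total price is $rz-\sum_{y=0}^{z-1}q_y$.

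Insert the chores of $Q'$ at price $z+1$, and $r-|Q'|$ further chores of $Q$ at price $z$. Their total price is $rz+|Q'|$. Replace $a_i$ by
\[
\min\{a_i,\ d_i-z-1\}=a_i-(a_i+z+1-d_i)^+ .
\]
The inequalities in \eqref{eq:dual} hold for the new seed set. By hypothesis the dual objective has increased, so the new score exceeds $V(H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tool}]
Put $\ell_i^z=\max\{\ell_i,a_i+z\}$. For nonempty $Q\subseteq U$, define
\[
\Delta_z(Q)=|Q|+\sum_{y=0}^{z-1}q_y-\sum_i\bigl(\ell_i^z+1-\mu_i(Q)\bigr)^+ .
\]
Since $q_y\le n$, $a_i>-m$ and $\mu_i(Q)\le m$, we always have $\Delta_z(Q)\le m+2nm$.

We have $\ell_i^0=\ell_i$, so for $z=0$ the last sum counts the slots that accept some chore of $Q$. As $U$ does not fit, Hall's theorem gives $Q$ with $\Delta_0(Q)>0$. If $|Q|\le q_0$, then Lemma~\ref{lem:exchange} with $z=0$, $Q'=Q$ and $d_i=\mu_i(Q)$ gives (i). Otherwise we have a pair $(z,Q)$ with
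\begin{equation}\label{eq:pair}
\Delta_z(Q)>0\quad\text{and}\quad|Q|>q_z .
\end{equation}
We show that any such pair yields (i), (ii), or another such pair with a larger value of $\Delta$. The upper bound on $\Delta$ then finishes the proof.

Let
\[
E=\{i:\mu_i(Q)\le\ell_i\},\qquad F=\{i:\ell_i\le a_i+z,\ \mu_i(Q)\le a_i+z+1\}.
\]
When $z$ increases by one, the term of agent $i$ in the last sum of $\Delta$ increases by one if $i\in F$, and is otherwise unchanged. Therefore
\begin{equation}\label{eq:step}
\Delta_{z+1}(Q)=\Delta_z(Q)+q_z-|F| .
\end{equation}
Join each $i\in E\cup F$ to the chores of $Q$ of tier $\mu_i(Q)$. There are two cases.

\emph{No matching covers $E$.} Choose $A\subseteq E$ with $|\Gamma(A)|<|A|$, and set $z'=z$.

\emph{Some matching covers $E$.} Take a maximum matching that covers $E$. Suppose it misses $\delta$ agents, all of whom lie in $F$. If $|F|-\delta\ge q_z$, then (ii) holds with $C$ the set of matched agents of $F$. Otherwise, choose a possibly empty $A\subseteq E\cup F$ with $|A|-|\Gamma(A)|=\delta$, and set $z'=z+1$.

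Unless we have stopped, in both cases
\begin{equation}\label{eq:gain}
\Delta_{z'}(Q)+|A|-|\Gamma(A)|\ge\Delta_z(Q)+1,
\end{equation}
where the second case uses \eqref{eq:step}. Moreover, $\mu_i(Q)\le\ell_i^{z'}$ for every $i\in A$.

Let $Q'=Q\setminus\Gamma(A)$. Put $d_i=\mu_i(Q)+1$ for $i\in A$, and $d_i=\mu_i(Q)$ otherwise. Then $\mu_i(Q')\ge d_i$ for all $i$, and the left side of \eqref{eq:gain} equals
\[
|Q'|+\sum_{y=0}^{z'-1}q_y-\sum_i\bigl(\ell_i^{z'}+1-d_i\bigr)^+ .
\]
If $|Q'|\le q_{z'}$, then Lemma~\ref{lem:exchange} applies with $z'$, because $|Q|>q_z\ge q_{z'-1}$ and $\ell_i^{z'}\ge a_i+z'$. This gives (i). Otherwise $(z',Q')$ satisfies \eqref{eq:pair}, and $\Delta_{z'}(Q')\ge\Delta_z(Q)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from any seed set and apply Proposition~\ref{prop:run} repeatedly. The score is an integer between $n$ and $nm$. So within $nm$ applications we obtain a $(1+\beta)$-fair allocation.
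\end{proof}

\section{Two Types of Agents}

We now drop all assumptions on single chores. There are $n_a\ge1$ agents with cost function $c_a$, for $a\in\{1,2\}$.

Number the chores $1,\dots,m$, and add $\varepsilon\sum_{e\in S}2^e$ to each $c_a(S)$. For all small $\varepsilon>0$, the new costs are subadditive and strictly monotone, and distinct sets have distinct costs. There are finitely many allocations, so if the perturbed instances have $2$-fair allocations, then so does the original one. We therefore assume these properties throughout the section.

Call a nonempty set \emph{$(a,u)$-small} if it is a singleton, or if it has $c_a$-cost at most $2u$ and each of its chores has $c_a$-cost at most $u$. This property passes to nonempty subsets and to larger values of $u$. We first show how one type can divide chores among its own agents.

\begin{lemma}\label{lem:identical}
Suppose that $|R|\ge r$ and that $R$ has a partition into at most $r$ sets that are $(a,u)$-small. Then it has a partition into exactly $r$ such sets in which every non-singleton part has $c_a$-cost at most twice that of any part.
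\end{lemma}

\begin{proof}
By splitting parts, we obtain a partition into exactly $r$ small sets. Choose one whose cheapest part $X_0$ is as costly as possible. Suppose a non-singleton part $X$ has $c_a(X)>2c_a(X_0)$. Then $c_a(X_0)<u$. Let $e$ be the cheapest chore in $X$. Since $c_a(X-e)\ge c_a(e)$, subadditivity gives $c_a(X-e)\ge c_a(X)/2>c_a(X_0)$. Both $X-e$ and $X_0+e$ are small. So moving $e$ to $X_0$ raises the minimum cost, a contradiction.
\end{proof}

\begin{theorem}\label{thm:two}
Every instance with two types of agents and monotone subadditive costs has a $2$-fair, and hence $2$-EFX, allocation.
\end{theorem}

\begin{proof}
A value $u$ of $c_a$ is a \emph{covering level} for type $a$ if $\{e:c_a(e)\le u\}$ can be partitioned into at most $n_a$ sets that are $(a,u)$-small. Zero is a covering level. Let $\gamma_a(t)$ be the largest covering level that is at most $t$.

A \emph{partial solution} gives the agents disjoint nonempty bundles so that each agent of type $a$ has an $(a,t_a)$-small bundle, where $t_a$ is the least $c_a$-cost among all $n$ bundles. Any $n$ singletons form one, and a partial solution that allocates every chore is $2$-fair. Choose a partial solution that maximizes, in lexicographic order,
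\begin{enumerate}
\item $\gamma_1(t_1)+\gamma_2(t_2)$;
\item $t_1+t_2$;
\item the number of allocated chores $g$ with $c_a(g)>t_a$ for at least one $a$.
\end{enumerate}
In particular, no partial solution raises one threshold without lowering the other. Suppose, for a contradiction, that no $2$-fair allocation exists. Then some chore is unallocated.

We may assume that some agent holds her cheapest bundle. Otherwise the cheapest bundle of each type is held by the other type, and we swap these two bundles. Say that an agent of type $1$ holds $S$, with $c_1(S)=t_1$.

\medskip
\textbf{Every unallocated chore $e$ has $c_1(e)>t_1$ and $c_2(e)\le t_2$.}
If $c_1(e)\le t_1$, replace $S$ by $S+e$. If $c_1(e)>t_1$ and $c_2(e)>t_2$, replace $S$ by $\{e\}$. Either change raises $t_1$ without lowering $t_2$.

\medskip
\textbf{Type $2$ holds no chore $g$ with $c_1(g)\le t_1$.}
Let $X$ be a bundle of type $2$, and suppose that $L=\{g\in X:c_1(g)\le t_1\}$ is nonempty. Since $c_1(X)>t_1$, the bundle $X$ is not a singleton. So each of its chores has $c_2$-cost at most $t_2$.

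If $c_2(X\setminus L)\ge t_2$, replace $X$ by $X\setminus L$, and add one chore of $L$ to $S$. This raises $t_1$ without lowering $t_2$, which is impossible.

Otherwise, add an unallocated chore $e$ to $X\setminus L$, and then add chores of $L$ one at a time while the $c_2$-cost is below $t_2$. The resulting set has $c_2$-cost at least $t_2$ and is $(2,t_2)$-small. It contains $e$, so its $c_1$-cost exceeds $t_1$. Replacing $X$ by this set lowers neither threshold, and hence changes neither. But the third objective increases, since it counts $e$ and counts no chore of $L$. This is a contradiction.

\medskip
\textbf{Dividing the remaining chores.}
Let $R$ be the set of chores not held by type $1$. We have shown that every chore in $R$ has $c_1$-cost above $t_1$. Also $|R|\ge n_2+1$.

Let $u=\gamma_2(t_2)$, and fix a partition which shows that $u$ is a covering level. For $R'\subseteq R$, form a \emph{standard partition} as follows. Restrict the fixed partition to $R'$, and repeatedly merge two parts of $c_2$-cost below $u$. Then add each chore of $R'$ with $c_2$-cost above $u$ as a singleton. All parts are $(2,u)$-small, and at most one costs less than $u$.

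Consider the following condition, for a number $v$.
\begin{quote}
$(\dagger)$ The agents of type $1$ hold $(1,v)$-small bundles, each of $c_1$-cost at least $v$ and $c_2$-cost at least $u$. The set $R'\subseteq R$ of all other chores has at least $n_2$ elements, each of $c_1$-cost above $v$.
\end{quote}
Under $(\dagger)$, a standard partition of $R'$ must have more than $n_2$ parts. Otherwise Lemma~\ref{lem:identical} divides $R'$ among the agents of type $2$, and the resulting allocation is $2$-fair.

Our partial solution satisfies $(\dagger)$ with $v=t_1$ and $R'=R$. So a standard partition of $R$ has more than $n_2$ parts, and some $x\in R$ has $c_2(x)>u$.

\medskip
\textbf{The final contradiction.}
Among the bundles of type $1$ other than $S$ and the singletons of $R$, let $Z$ have the least $c_1$-cost. Put $v=c_1(Z)>t_1$. Replace $S$ by $S\cup Z$. If $Z$ was the bundle of an agent of type $1$, give her $\{x\}$. Exactly one chore has left $R$, and $(\dagger)$ holds for $v$ and the remaining set $R'$.

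Every chore of $c_1$-cost at most $v$ is now held by type $1$, so $v$ is a covering level for type $1$. A standard partition of $R'$ has at least $n_2+1$ parts, and so at least $n_2$ parts of $c_2$-cost at least $u$. Give $n_2$ such parts to the agents of type $2$. This is a partial solution with thresholds $t_1'\ge v$ and $t_2'\ge u$. Hence
\[
\gamma_1(t_1')+\gamma_2(t_2')\ge v+u>\gamma_1(t_1)+\gamma_2(t_2),
\]
which contradicts our choice.
\end{proof}

\section{Submodular Cost Functions}

The cost functions behind the factor-$2$ lower bound of \cite{Chr26} are not submodular. In that construction, a pair of chores with different bits costs $1$ instead of $2$. We show that half of this discount is compatible with submodularity, provided that larger bundles grow slowly in cost. Slow growth calls for a stronger expansion property, which random labels provide.

\begin{theorem}\label{thm:sub}
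For every $1\le\alpha<4/3$ and all sufficiently large $n$, there is an instance with $n$ agents, $3n-1$ chores and monotone submodular costs that has no $\alpha$-EFX allocation.
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1]$ with $\alpha(\frac32+2\eta)<2+2\eta$, and put $s=1+6/\eta$. Give each chore $g$ an independent, uniformly random label $v_g\in\{0,1\}^n$. Let $c_i(S)=f_i(S)+\eta|S|$, where
\[
f_i(S)=\begin{cases}
|S|, & |S|\le1,\\
3/2, & S=\{g,h\}\text{ with }v_g(i)\ne v_h(i),\\
2, & \text{otherwise.}
\end{cases}
\]
The marginals of $f_i$ equal $1$ at the empty set and lie in $\{\frac12,1\}$ at singletons. They lie in $\{0,\frac12\}$ at pairs and vanish at larger sets. So $c_i$ is monotone and submodular.

Suppose that $X$ is $\alpha$-EFX, and let $L=\{i:|X_i|\ge3\}$. This set is nonempty, since $3n-1>2n$. An agent $i\in L$ holds two chores with the same $i$-th bit. After deleting a third chore, her cost is still at least $2+2\eta$. So every bundle must cost her more than $\frac32+2\eta$. It follows that all bundles have at least two chores, and that the two labels in each bundle of size two agree on every coordinate in $L$.

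There are $p=n-|L|$ bundles of size two, and $p\ge1$ because there are fewer than $3n$ chores. Comparing with one of them gives $\eta(|X_i|-1)\le\alpha(2+2\eta)<6$, so $|X_i|\le s$ for every $i$. The $n-1$ chores beyond two per agent are held by $L$, and therefore $|L|\ge(n-1)/s$.

Fix $p$. There are at most $n^p$ choices of $L$, and at most $(3n)^{2p}$ choices of $p$ disjoint pairs. For each choice, all the pairs agree on $L$ with probability $2^{-p|L|}$. Hence an $\alpha$-EFX allocation exists with probability at most
\[
\sum_{p=1}^{n}\Bigl(9n^3\,2^{-(n-1)/s}\Bigr)^p,
\]
which is below $1$ for all large $n$.
\end{proof}

\end{document}
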